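# An optimal gap between linear and threshold outputs of shallow perceptron networks

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Planar domains on which random functions need linearly many perceptrons when the output is linear.
- On the same domains, a threshold output saves a logarithmic factor.
- No restrictions on weights, and the largest possible gap in each fixed dimension $d\ge2$.

**Abstract.** Shallow signum perceptron networks with linear and with threshold outputs are compared on finite domains. For every $\varepsilon\in(0,1)$ and all large $m$, a set of $m$ points in the plane is constructed with two properties. Every binary-valued function on it is computed exactly by $O(m/\ln m)$ perceptrons and a threshold output. Almost every such function needs $\Omega(m)$ perceptrons and a linear output merely to reach relative $\ell_1$ or $\ell_2$ error below $1-\varepsilon$, however large the weights are. The constants depend only on $\varepsilon$, and both orders are optimal. Thus the counting lower bound is attained for one output and can be improved by a full logarithmic factor for the other. The proof combines arrangements of lines over number fields with a probabilistic anti-concentration estimate.

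**Keywords:** Shallow networks; Perceptrons; Model complexity; Lower bounds on approximation errors; Anti-concentration

## 1. Introduction

A network with one hidden layer forms a linear combination of the outputs of its hidden units. In regression this combination is the answer, while in classification only its sign is used. When weights are unrestricted, the standard way to bound the power of the first model is to pass to the second one and count sign patterns (see, e.g., Anthony & Bartlett, 1999; Maiorov & Meir, 2000).

Kůrková and Sanguineti (2017) applied this method to uniformly random binary-valued functions on $m$ points of $\mathbb R^d$. They found that, with either output, of order $m/(d\ln m)$ signum perceptrons are needed for a nontrivial approximation. They also showed that $m$ perceptrons with a linear output represent every function. As their lower bound uses only the sizes of approximating sets, they expected it not to be tight.

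On some domains, such as collinear ones, the logarithm is easily removed, because networks have few sign patterns there. On other domains it is necessary for threshold outputs, as the superlinear VC-dimension bounds of Sakurai (1993) show. For deeper networks, see Maass (1994) and Baldi and Vershynin (2019). These results do not tell how much is lost in passing from linear outputs to signs. To our knowledge, no domains were known on which the two outputs differ by an unbounded factor for random functions.

Here we determine the largest possible loss in every fixed dimension $d\ge2$. For each $\varepsilon\in(0,1)$ and all sufficiently large $m/d$, we construct a domain of $m$ points in $\mathbb R^d$ on which

- every binary-valued function is computed by $Cm/(d\ln(m/d))$ perceptrons with a threshold output;
- for almost every such function, all networks with at most $cm/d$ perceptrons and a linear output have relative error at least $1-\varepsilon$.

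The constants $c,C>0$ depend only on $\varepsilon$. The lower bound cannot be obtained by passing to signs, since much smaller networks already produce all sign patterns.

The planar domain consists of thin copies of a small configuration, placed along the lines of an arrangement, and of check points placed near intersections of many lines. A network that fits the copies accumulates many contributions at each check point. A threshold output can override them, whereas a linear output has to cancel them. The main step shows that few units cannot achieve this cancellation, even if they are chosen solely for that purpose.

Section 2 fixes notation, and Section 3 constructs the small configuration. Section 4 describes the arrangement of lines. Section 5 proves the anti-concentration estimate, and Section 6 derives the bounds on approximation errors. Section 7 discusses related work and Section 8 concludes.

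## 2. Preliminaries

We use the notation of Kůrková and Sanguineti (2017). Let $\operatorname{sgn}t:=1$ for $t\ge0$ and $\operatorname{sgn}t:=-1$ otherwise. For a finite $X\subset\mathbb R^d$, let $\mathcal B(X)$ be the set of functions $X\to\{-1,1\}$, and let
$$P_d(X):=\{x\mapsto\operatorname{sgn}(v\cdot x+b)\mid v\in\mathbb R^d,\ b\in\mathbb R\}.$$
Networks with a *linear output* compute the set $\operatorname{span}_nP_d(X)$ of real linear combinations of $n$ perceptrons. Networks with a *threshold output* compute the set $\operatorname{sgn}\operatorname{span}_nP_d(X)$ of their signs. Norms are not normalized, so $\|f\|_p=m^{1/p}$ for $f\in\mathcal B(X)$ and $|X|=m$. We write $\|f-G\|_p$ for the distance of $f$ from a set $G$.

A *strip* is a set $\{(x,y):|y-vx-u|\le w\}$ with $w>0$. Twice its indicator is a sum of two signum perceptrons. We call a finite $X\subset\mathbb R^2$ *$\nu$-striped* if for every $f\in\mathcal B(X)$ there are families $\mathcal F_+,\mathcal F_-,\mathcal F_0$ of at most $\nu$ strips each such that

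- $f=1$ at the points covered by $\mathcal F_+$, and $f=-1$ at those covered by $\mathcal F_-$;
- any other point of $X$ is covered by $\mathcal F_0$ exactly when $f=1$ there.

If $N_+,N_-,N_0$ count the strips containing a point, then
$$f=\operatorname{sgn}\big(2(\nu+1)(N_+-N_-)+2N_0-1\big).\tag{1}$$
After padding with strips that miss $X$, this is a network with $6\nu+1$ units whose output weights do not depend on $f$.

We use the Sauer–Shelah lemma and its consequence that half-spaces cut out at most $(N+1)^{d+1}$ subsets of $N$ points in $\mathbb R^d$ (Anthony & Bartlett, 1999). We also use three standard inequalities (McDiarmid, 1998).

- *Hoeffding.* For independent uniform signs $\zeta_i$, numbers $|c_i|\le W$ and $a>0$, one has $\Pr(\sum_{i\le N}\zeta_ic_i\ge a)\le e^{-a^2/(2NW^2)}$.
- *Chernoff.* A sum of independent indicators with mean at most $\lambda$ reaches $a>\lambda$ with probability at most $(e\lambda/a)^a$.
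- *McDiarmid.* Suppose that a function of $m$ independent signs changes by at most $2$ when one sign changes. Then it falls $a$ below its mean with probability at most $e^{-a^2/(2m)}$.

Finally, $\Lambda(y):=\max(0,1-|y|)$ denotes the tent function.

## 3. Representation of binary-valued functions by strips

In this section, we construct a configuration all of whose subsets are cut out by few strips. The logarithmic saving is of the kind familiar from superlinear VC-dimension bounds, but we need a planar version that is stable under perturbations. The *$r$-box* of a point is the closed axis-parallel square of side $2r$ centered at it.

**Proposition 3.1.** *Let $L$ be a positive integer, $J$ sufficiently large, $s:=LJ$ and $r:=s^{-11}$. There is a set of $s$ points*
$$Z=\{(\xi_j,\eta_{j,i}):j\le J,\ i\le L\}\subset[0,1]^2,$$
*divided into $J$ vertical groups, with the following properties.*

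*(i) For every $Y\subseteq Z$, some union of $O(s/\ln s)$ strips contains the $r$-boxes of the points of $Y$ and misses those of $Z\setminus Y$.*

*(ii) No line meets $r$-boxes from three different groups.*

**Proof.** Put $b:=\lfloor\frac12\log_2s\rfloor$, $h:=\lceil200s/b\rceil$ and $a:=\lfloor h/b\rfloor$. Consider the grid $\Gamma:=\{1,\dots,b\}\times\{1,\dots,h\}$ and the lines $y=vx+u$ with integers $1\le v\le a$ and $-h<u\le h$. Each point of $\Gamma$ lies on $a$ of them.

Mark the points of $\{1,\dots,b\}\times\mathbb Z$ independently with probability $1/2$. Keep each line whose $b$ points are all marked, independently with probability $2^{b-1}/a\le1$. The expected number of kept lines is $h$. Given that a point is marked, the lines through it are kept independently with probability $1/a$. So each point of $\Gamma$ is covered with probability at least $(1-e^{-1})/2>0.3$.

With probability at least $0.2$, therefore, at least a tenth of $\Gamma$ is covered. With probability at least $0.1$, this happens with at most $10h$ kept lines. Let $\mathcal U$ be the family of traces on $\Gamma$ of unions of at most $10h$ of our lines. A fixed set of at least $bh/10$ points is entirely marked with probability at most $2^{-bh/10}$. Hence $|\mathcal U|\ge0.1\cdot2^{bh/10}$.

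Since $\sum_{i\le bh/100}\binom{bh}{i}\le2^{0.09bh}$, the Sauer–Shelah lemma gives a set of at least $bh/100\ge2s$ points shattered by $\mathcal U$. For large $s$, it contains $J$ disjoint groups of $L$ points, each within one column. Replace the lines by strips with $w=1/2$. Moving a grid point by at most $1/(8s)$ in each coordinate does not change its membership in these strips.

Now translate the groups successively by vectors from $(16s^4)^{-1}\{1,\dots,s^3\}^2$, so that no new point is on a line through two earlier points. At most $Ls^5/2<s^6$ vectors are excluded at each step. Then scale by $1/(2s)$. All coordinates become multiples of $1/(32s^5)$ in $[0,1]$, and (i) holds.

For three points from different groups, the determinant testing collinearity has absolute value at least $(32s^5)^{-2}$. Moving the points within their boxes changes it by $O(r)$, which proves (ii). □

## 4. Arrangements of lines over number fields

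In this section, we construct an arrangement with many multiple intersections. Its essential property is that one can sample a point from every line of a given slope while avoiding almost all other relevant lines.

We use the following case of the Golod–Shafarevich theorem with prescribed splitting (Tsfasman & Vlăduţ, 2002, Theorem 5.1).

**Theorem 4.1** (*Golod–Shafarevich*). *Let $K_0$ be a real quadratic field in which at least $20$ primes ramify, and let $q$ be a prime that splits in $K_0$. Then $K_0$ has an infinite, totally real, unramified Galois pro-$2$ extension in which $q$ splits completely.*

Fix such a field $K_0$, and let $\Delta$ be the square root of its discriminant. Infinitely many primes split in $K_0$. For each such $q$ and each $D=2,4,8,\dots$, the theorem gives a totally real field $K\subset\mathbb R$ of degree $D$ and discriminant $\Delta^D$. Its ring of integers $\mathcal O$ satisfies $\mathcal O/q\mathcal O\cong\mathbb F_q^D$.

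Let $x^{(1)}=x,x^{(2)},\dots,x^{(D)}$ be the conjugates of $x\in K$. They embed $\mathcal O$ in $\mathbb R^D$ as a lattice of covolume $\Delta^{D/2}$. Put $\|x\|:=(D^{-1}\sum_i(x^{(i)})^2)^{1/2}$. By the inequality of means, nonzero elements of an ideal $\mathfrak a\subseteq\mathcal O$ of norm $N$ satisfy $\|x\|\ge N^{1/D}$. Comparing volumes gives
$$|\{x\in x_0+\mathfrak a:\|x\|\le\rho\}|\le(1+2\rho N^{-1/D})^D.\tag{2}$$

From now on, $\delta\in(0,1)$ is fixed, $q$ is sufficiently large in terms of $\delta$, and $D$ is sufficiently large in terms of both. Implied constants do not depend on $D$. Set
$$Q:=q^D,\qquad W:=\lfloor2^{D/1000}\rfloor,\qquad k:=W^{10}.$$
A *column set* is a complete system $R\subset\mathcal O$ of residues modulo $q\mathcal O$ with $\|x\|\le2q\Delta$ for all $x\in R$.

**Proposition 4.2.** *(i) For every $\xi\in[0,2]$, some column set lies in the real interval $[\xi-2^{-D/2},\xi+2^{-D/2}]$.*

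*(ii) There are $V,U\subset\mathcal O$ with $|V|=k$ and $2^D\le T:=|U|\le e^{O(D)}$ with the following property. For every column set $R$, the set*
$$S(R):=\{(x,vx+u):x\in R,\ v\in V,\ u\in U\}\subset\mathbb R^2$$
*satisfies $TQ\le|S(R)|\le W^{\delta/8}TQ$, and $\|y-vx\|\le q^{11/10}$ for all $(x,y)\in S(R)$ and $v\in V$.*

**Proof.** (i) Apply the matrix $\operatorname{diag}(2^{D-1},\frac12,\dots,\frac12)$, of determinant one, to the lattice $q\mathcal O$. The dual of $\mathcal O$ is the inverse different, whose norm is $\Delta^{-D}$. So for every nonzero vector in the dual of the transformed lattice, the product of the coordinates is at least $(q\Delta)^{-D}$ in absolute value. Its Euclidean length is thus at least $\sqrt D/(q\Delta)$.

The covering radius of a lattice in $\mathbb R^D$ times the length of a shortest nonzero dual vector is at most $D/2$ (Banaszczyk, 1993). Hence every transformed residue class has a point within $q\Delta\sqrt D/2$ of $(2^{D-1}\xi,0,\dots,0)$. The corresponding $x$ satisfies
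$$|x-\xi|\le q\Delta\sqrt D\,2^{-D},\qquad\sum_{i\ge2}(x^{(i)})^2\le q^2\Delta^2D,$$
which gives (i).

(ii) By averaging, some axis-parallel cube of side $2\sqrt\Delta$ contains at least $2^D$ points of $\mathcal O$. Subtracting one of them gives $2^D$ elements with all conjugates bounded by $2\sqrt\Delta$ in absolute value. Let $V$ consist of $k$ of these. Then $\|vx\|\le P:=4q\Delta^{3/2}$ for $v\in V$ and $x\in R$.

Put $B_i:=\{u\in\mathcal O:\|u\|\le iP\}$ and $I:=\lfloor q^{1/20}\rfloor$. Note that $|B_1|\ge2^D$. If $|B_{i+1}|>W^{\delta/8}|B_i|$ for all $1\le i\le I$, then (2) gives $W^{\delta I/8}\le q^{2D}$. This is false for large $q$. Take $U:=B_i$ for an index at which the inequality fails. Then $S(R)\subseteq R\times B_{i+1}$ and $\|y-vx\|\le(I+2)P\le q^{11/10}$. The lines of one slope already supply $TQ$ points. □

Let $\mathcal L$ consist of the $kT$ lines $y=vx+u$ with $v\in V$ and $u\in U$, and let $\mathcal L_v$ consist of those of slope $v$. The points of $S(R)$ are *sites*. Each line of $\mathcal L$ contains exactly $Q$ of them.

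Let $\mu(z)$ be the number of lines of $\mathcal L$ through a site $z$. The site is *heavy* if $\mu(z)\ge W^9$. By Proposition 4.2,
$$\sum_{z\in S(R)\text{ not heavy}}\mu(z)\le W^{-1/2}kTQ.\tag{3}$$
A set of sites is *long* if it lies on a nonvertical line and has at least $Q^{3/4}$ elements. This line need not belong to $\mathcal L$.

**Proposition 4.3.** *Let $v\in V$, let $c$ be uniformly distributed in $\mathcal O/q\mathcal O$, and put*
$$\Pi_c:=\{(x,y)\in S(R):x\equiv(y-vx)^2+c\pmod{q\mathcal O}\}.$$
*Each line of $\mathcal L_v$ meets $\Pi_c$ in exactly one site, which is uniformly distributed among its sites. Each long set of slope different from $v$ meets $\Pi_c$ with probability at most $(3/5)^{D/2}$.*

**Proof.** The first claim holds because $u:=y-vx$ is constant on such a line and $R$ is a complete system of residues.

On a long set $A$ of another slope, $u$ is injective. Suppose that it were constant modulo at least $D/2$ of the prime ideals above $q$. Then (2) would give $|A|\le(1+2q^{3/5})^D<Q^{3/4}$, a contradiction.

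So for at least $D/2$ of these ideals $\mathfrak p$, two points of $A$ have $u_1\not\equiv u_2\pmod{\mathfrak p}$. The identity $(u_2-u_1)(x-x_1)=(x_2-x_1)(u-u_1)$ then shows that $x\equiv\alpha u+\beta\pmod{\mathfrak p}$ on $A$, for some $\alpha,\beta$. If $A$ meets $\Pi_c$, then $\alpha^2+4(\beta-c)$ is a square modulo $\mathfrak p$. This has probability $(q+1)/(2q)\le3/5$, independently for different $\mathfrak p$. □

## 5. Estimates of cancellation along lines

In this section, we bound the number of sites at which contributions from many lines can cancel. Fix a column set $R$ and put $S:=S(R)$. Fix also a family $\mathcal A$ of $e^{O(D)}$ subsets of $S$, each lying on a nonvertical line. We identify $t\in\mathcal L$ with $t\cap S$ and assume that these sets belong to $\mathcal A$.

The first estimate says that the average effect of all other lines on the lines of one slope can be described with much less than one bit per line.

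**Proposition 5.1.** *For $S'\subseteq S$ and $v\in V$, there is a set $\mathcal D(S',v)\subset\mathbb C^{\mathcal L_v}$ of at most $e^{T/k}$ vectors, with entries of modulus at most $W$, having the following property. Suppose that*
$$\Psi=1_{S'}\exp\Big(\sum_{l=1}^N\omega_l1_{A_l}\Big),\qquad N\le2k^2T,\quad|\operatorname{Re}\omega_l|\le1,\quad|\Psi|\le W,$$
*where the $A_l\in\mathcal A$ are long and have slopes different from $v$. Put $a_t:=Q^{-1}\sum_{z\in t}\Psi(z)$. Then some $\tilde a\in\mathcal D(S',v)$ satisfies*
$$\sum_{t\in\mathcal L_v}|a_t-\tilde a_t|\le T/k.$$

**Proof.** Draw $k^3$ independent values of $c$. Let $\hat a_t$ be the average of $\Psi$ over the corresponding sites $t\cap\Pi_c$. By Proposition 4.3, $\mathbb E|a_t-\hat a_t|\le Wk^{-3/2}=W^{-14}$. The expected number of indices $l$ for which $A_l$ meets a sampled set $\Pi_c$ is at most
$$2k^5T(3/5)^{D/2}\le T/k^2.$$
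By Markov's inequality, some sample has $\sum_t|a_t-\hat a_t|\le3TW^{-14}$ and at most $3T/k^2$ such indices.

The sample and the pairs $(A_l,\omega_l)$ for these indices determine $\hat a$. Reduce the imaginary parts of these $\omega_l$ modulo $2\pi$, and round real and imaginary parts to the nearest multiples of $1/T$. Each $\hat a_t$ changes by at most $6W/k^2$. Project the results onto the disc of radius $W$ to obtain $\tilde a$, which has the required accuracy.

The logarithm of the number of possible descriptions is $O(k^3D+TD/k^2)$. This is at most $T/k$ because $T\ge2^D$. □

The next theorem concerns a sum whose coefficients $\gamma_t$ may be chosen after seeing random signs. If the coefficients carry information about the signs, then the sum is rarely small, even after a limited number of arbitrary further terms is added.

**Theorem 5.2.** *Let $\zeta_t$, $t\in\mathcal L$, be independent uniform signs. With probability at least $1-e^{-k}$, the following holds simultaneously for all $\mathcal L^0\subseteq\mathcal L$ and all real functions*
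$$H=\sum_{t\in\mathcal L^0}\gamma_t1_t+\sum_{l=1}^nw_l1_{A_l},\qquad n\le k^2T,\quad|\gamma_t|\le W,\quad A_l\in\mathcal A,\tag{4}$$
*in which no long $A_l$ lies on a line of $\mathcal L^0$. Put $\sigma_t:=\zeta_t\Lambda(\gamma_t)$ for $t\in\mathcal L^0$ and $\sigma_t:=-1$ otherwise. Then at most $W^{-\delta/4}TQ$ heavy sites $z$ satisfy both*
$$|H(z)|\le W\quad\text{and}\quad\sum_{t\ni z}\sigma_t\ge\delta\mu(z).\tag{5}$$

**Proof.** *The event.* Divide the heavy sites into $O(D)$ classes $S'$ by the conditions $\bar\mu/2<\mu(z)\le\bar\mu$, where $\bar\mu\ge W^9$ is a power of two. Let $\Theta:=\{jW^{-2}:j\in\mathbb Z,\ 0<|j|<W\}$. For $\theta\in\Theta$ and $a=|a|e^{-\mathrm i\alpha}$ with $\alpha\in(-\pi,\pi]$, put $c_\theta(a):=|a|\Lambda(\alpha/\theta)$. We require that
$$\sum_{t\in\mathcal L_v}\zeta_tc_\theta(\tilde a_t)\le T/W^2\tag{6}$$
for all $S'$, $v$, $\theta$ and $\tilde a\in\mathcal D(S',v)$. The sets $\mathcal D(S',v)$ do not depend on the signs. By Hoeffding's inequality, the probability of failure is at most
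$$\exp\big(O(D)+T/k-T/(2W^6)\big)\le e^{-k}.$$

Assume (6). Delete from (4) the sets $A_l$ that are not long. This changes $H$ at no more than $k^2TQ^{3/4}\le TQ/k$ sites. Fix a class $S'$ and put $\kappa:=(\ln W)/\bar\mu$. On $S'$ define
$$\Phi_\theta(z):=\exp\Big(\mathrm i\theta H(z)+\kappa\sum_{t\ni z}\sigma_t\Big).$$
We shall prove that
$$\operatorname{Re}\sum_{z\in S'}\Phi_\theta(z)\le6|S|\qquad(\theta\in\Theta).\tag{7}$$

*Replacing one slope at a time.* Set $\gamma_t:=0$ for $t\notin\mathcal L^0$. The value $\Phi_\theta(z)$ is a product of a factor $\phi_t:=e^{\mathrm i\theta\gamma_t+\kappa\sigma_t}$ for each $t\ni z$ and a factor of modulus one for each $A_l\ni z$. We treat the slopes in $V$ successively. At slope $v$, we replace the numbers $\phi_t$, $t\in\mathcal L_v$, by numbers of modulus one, and we may delete some sets $A_l$. Throughout, every subproduct has modulus at most $e^{\kappa\bar\mu}=W$ on $S'$.

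Let $\Psi$ be $1_{S'}$ times the product of the current factors whose sets have slopes different from $v$. Take $a_t$ and $\tilde a_t$ from Proposition 5.1. Let $b_t$ be the average defining $a_t$, but with the factors of the sets $A_l\subseteq t$ included. The sites of $t\in\mathcal L_v$ contribute $Q\phi_tb_t$ to the current sum, and $b_t=a_t$ for $t\in\mathcal L^0$.

Put $M_t:=\max(|a_t|,|b_t|)$. By keeping or deleting the sets $A_l\subseteq t$ and choosing a suitable new $\phi_t$, we make the contribution of $t$ equal to $QM_t$. These changes do not interact, since the lines of $\mathcal L_v$ are disjoint. We claim that the old contributions satisfy
$$\operatorname{Re}(\phi_tb_t)\le M_t+\kappa\zeta_tc_\theta(\tilde a_t)+3|a_t-\tilde a_t|+1/k.\tag{8}$$

Let first $t\in\mathcal L^0$. Write $\tilde a_t=|\tilde a_t|e^{-\mathrm i\alpha}$ and $y:=\theta\gamma_t-\alpha$. Then $|y|\le1+\pi$, so $\cos y\le1-y^2/12$. Since $\Lambda$ is $1$-Lipschitz,
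$$
\begin{aligned}
\operatorname{Re}(\phi_t\tilde a_t)
&\le|\tilde a_t|\exp\big(\kappa\zeta_t\Lambda(\alpha/\theta)+\kappa|y/\theta|-y^2/12\big)\\
&\le|\tilde a_t|\exp\big(\kappa\zeta_t\Lambda(\alpha/\theta)+3\kappa^2/\theta^2\big)\\
&\le|\tilde a_t|+\kappa\zeta_tc_\theta(\tilde a_t)+1/k.
\end{aligned}
$$
The last step uses $W\kappa^2/\theta^2\le W^{-13}\ln^2W=o(1/k)$. As $|\phi_t|\le2$, (8) follows.

For $t\notin\mathcal L^0$, we have $\operatorname{Re}(\phi_tb_t)\le e^{-\kappa}M_t\le M_t-\kappa|a_t|+\kappa^2W$. This gives (8) because $\zeta_tc_\theta(\tilde a_t)\ge-|\tilde a_t|$.

Sum (8) over $\mathcal L_v$, and use (6) together with $\kappa/W^2\le1/k$. The replacement decreases the real part of the sum by at most $5TQ/k$. After all $k$ slopes have been treated, every factor has modulus one. Thus the left side of (7) is at most $|S|+5TQ\le6|S|$.

*Averaging over frequencies.* Let $\theta$ be the difference of two independent uniform elements of $\{W^{-2},2W^{-2},\dots,W^{-1}\}$. Then $\mathbb E\cos(\theta y)\ge0$ for all real $y$, and $\mathbb E\cos(\theta y)\ge1/2$ for $|y|\le W$. So each site of $S'$ contributes a nonnegative amount to $\mathbb E\operatorname{Re}\sum_z\Phi_\theta(z)$, and each site satisfying (5) contributes at least $W^{\delta/2}/2$.

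The value $\theta=0$ has probability $1/W$ and gives a sum of at most $W|S|$. By (7), the expectation is at most $7|S|$. Adding over the classes and restoring the deleted sets, we find that at most
$$O(D)\,W^{-\delta/2}|S|+TQ/k\le W^{-\delta/4}TQ$$
heavy sites satisfy (5). □

## 6. Estimates of approximation errors for the two outputs

We now combine the preceding results, first for a sequence of planar domains and then for all sizes and dimensions. Probabilities in the statements refer to a uniformly random $f\in\mathcal B(X)$.

**Theorem 6.1.** *For every $\varepsilon\in(0,1)$ there are $c_0,C_0>0$ with the following property. For every sufficiently large power of two $D$, there is a set $X\subset\mathbb R^2$ of size $m\in[2^D,e^{C_0D}]$ that is $\lfloor C_0m/D\rfloor$-striped and satisfies, for $n:=\lfloor c_0m\rfloor$,*
$$\Pr\big(\|f-\operatorname{span}_nP_2(X)\|_1\ge(1-\varepsilon)m\big)\ge1-\varepsilon.$$

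**Proof.** Put
$$\delta:=\varepsilon^2/96,\quad L:=\lceil16/\varepsilon^2\rceil,\quad J:=\lfloor W^{\delta/8}\rfloor,\quad J':=\lfloor\varepsilon J/2\rfloor,\quad M:=kTJ'.$$
Implied constants depend only on $\varepsilon$.

*Step 1. The domain.* Let $Z=\{(\xi_j,\eta_{j,i})\}$ and $r$ be given by Proposition 3.1 for $J$ groups of size $L$. Let $Z'=\{(\xi'_l,\eta'_l):l\le J'\}$ be given by it for $J'$ groups of size one. The boxes of $Z'$ are at least as large as those of $Z$. Fix the strips for all subsets of both configurations.

For each $(j,l)$, choose a column set $R_{j,l}$ within $2^{-D/2}\le r^2/2$ of $\xi_j+r\xi'_l/2$. For each $t\in\mathcal L$ and $j\le J$, choose a point of $t$ with abscissa $x_{t,j}$ within $r$ of $\xi_j$, and call it a *main anchor*. We require that each main anchor lies on only one line of $\mathcal L$ and is not a site. We also require that three main anchors are collinear only if they lie on one line of $\mathcal L$. When the points are chosen successively, these conditions exclude finitely many values at each step.

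The *anchors* are the main anchors and the sites of all sets $S(R_{j,l})$. The *needle* at an anchor $z$ is the segment $z+\{0\}\times[0,2\tau]$, where $\tau>0$ is specified below. For a line $t$ with equation $y=vx+u$, define
$$\pi_t(x,h):=(x,vx+u+\tau h).$$
A point of a needle has the same *height* $h$ for all lines through its anchor.

Choose distinct offsets $o_v\in(0,r/2)$, $v\in V$, such that the sums $\eta+o$ are all different. Here $\eta$ runs over the distinct ordinates of $Z$, and $o$ over $0$ and the offsets. Define
$$\rho_{j,i,v}(\xi,\eta):=(\xi_j+r\xi/2,\ \eta_{j,i}+o_v+\beta\eta).$$
Let $g_0$ be the least distance between two of the sums. Take a positive $\beta<\min(r/2,g_0/3)$ so small that, over $-1\le x\le2$, the image under $\rho_{j,i,v}$ of every strip of $Z'$ stays within $g_0/3$ of the height $\eta_{j,i}+o_v$.

Then take $\tau$ so small that

- (a) the needles are disjoint, and the anchors of the needles met by any one line are collinear;
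- (b) the images of the strips of $Z$ under $\pi_t$, and of the strips of $Z'$ under $\pi_t\circ\rho_{j,i,v}$, miss all needles whose anchors are not on $t$.

The *main rod* $(t,j)$ consists of the $L$ points $\pi_t(x_{t,j},\eta_{j,i})$. Let $X_1$ be the union of the main rods. For $t\in\mathcal L_v$ and $x\in R_{j,l}$, the *candidate* $(t,j,l,x)$ consists of the $L$ points
$$\pi_t(x,\eta_{j,i}+o_v+\beta\eta'_l),\qquad i\le L.$$
Its *type* is $j$, and it lies on the needle of a site of $t$.

Independently for each $t$, choose $j(t)$ uniformly from $\{1,\dots,J\}$. Then, independently for each $(t,l)$, choose $x$ uniformly from $R_{j(t),l}$. The resulting $M$ candidates $(t,j(t),l,x)$ are the *check rods*. Let $X_2$ be their union and put $X:=X_1\cup X_2$.

All rods are disjoint. Indeed, check rods of different lines at one site have different offsets, and those of one line correspond to different boxes of $Z'$. Hence
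$$m=kTL(J+J'),\qquad m\le(1+\varepsilon/2)|X_1|,\qquad m=O(M),\qquad2^D\le m\le k^2T.$$

*Step 2. The threshold output.* Let $f\in\mathcal B(X)$. For each $t$, use the images under $\pi_t$ of strips of $Z$ to cover exactly those points of its main rods where $f=1$. By (b), they cover no other point of $X_1$. These strips form $\mathcal F_0$.

For $t\in\mathcal L_v$ and $i\le L$, the $i$th points of the check rods of $t$ lie in the images of the boxes of $Z'$ under $\pi_t\circ\rho_{j(t),i,v}$. Cover those with $f=1$ and those with $f=-1$ separately, and put the strips in $\mathcal F_+$ and $\mathcal F_-$. These strips contain no other point of $X$. Needles anchored outside $t$ are excluded by (b). Every other point on a needle anchored on $t$ has height within $g_0/3$ of a different sum $\eta+o$.

As $\ln J'=\Theta(D)$, each family has $O(m/D)$ strips. This holds for every choice of check rods.

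*Step 3. Values of a network on the rods.* Let $F$ be any linear combination of $n$ perceptrons on the plane. A unit *cuts* a needle if it is not constant on it. By (a), the anchors of the needles cut by one unit lie on a nonvertical line. A unit is *attached* to $t\in\mathcal L$ if it cuts two needles anchored on $t$. It then cuts no needle anchored elsewhere.

Call a main rod $(t,j)$ *spoiled* if an unattached unit cuts its needle, or if a unit attached to $t$ is not constant on the $\pi_t$-image of some box of group $j$. By the choice of the main anchors and Proposition 3.1(ii), at most $2n$ rods are spoiled.

Fix $i\ne i'$. For a main rod $(t,j)$ with points $y_1,\dots,y_L$, put
$$\gamma_{t,j}:=F(y_i)-F(y_{i'}),\qquad\zeta_{t,j}:=f(y_i)f(y_{i'}).$$
The rod is *good* if it is not spoiled and $|\gamma_{t,j}|\le W$. Its *score* is $\zeta_{t,j}\Lambda(\gamma_{t,j})$ if it is good and $-1$ otherwise. Let $\sigma'_{t,j}$ be the score rounded down to a multiple of $\delta$.

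Fix also $j,l,v$. For $z\in S(R_{j,l})$, let $z_i$ be the point of its needle at height $\eta_{j,i}+o_v+\beta\eta'_l$, and put $H(z):=F(z_i)-F(z_{i'})$. Each unit contributes to $H$ a multiple of the indicator of a set of sites on a nonvertical line. There are $e^{O(D)}$ such sets, and together with the lines of $\mathcal L$ they form the family $\mathcal A$.

If $(t,j)$ is good, then the units attached to $t$ contribute exactly $\gamma_{t,j}1_t$. This is because only these units cut its needle, and they are constant on the images of the boxes of group $j$. No other unit contributes a long subset of $t$. Thus $H$ has the form (4), with $\mathcal L^0:=\{t:(t,j)\text{ is good}\}$.

Call a candidate of type $j$ at a site $z$ *exceptional* if

- $z$ is heavy and $\sum_{t\ni z}\sigma'_{t,j}\ge\delta\mu(z)$;
- the values of $F$ at its points $i$ and $i'$ differ by at most $W$.

Let $E(F,i,i')$ be the set of exceptional candidates. It does not depend on the choice of check rods. Apply Theorem 5.2 to all $e^{O(D)}$ choices of $(j,l,v,i,i')$. With probability $1-o(1)$ over $f|_{X_1}$,
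$$|E(F,i,i')|\le kJJ'\,W^{-\delta/4}TQ\le W^{-\delta/8}MQ\quad\text{for all }F,i,i'.\tag{9}$$

*Step 4. Two properties of the check rods.* Fix $f|_{X_1}$ satisfying (9). There are at most $e^{O(m+nD)}$ different sets $E(F,i,i')$. Indeed, the rounded scores have $e^{O(m)}$ possible values. The candidates contain $e^{O(D)}$ points, so the units have $e^{O(nD)}$ possible restrictions to them. Given these restrictions, the candidates with difference above $W$, and those with difference below $-W$, are determined by half-spaces in $\mathbb R^n$. This gives $e^{O(nD)}$ further possibilities.

Fix one such set and condition on the types $j(t)$. The number of check rods in the set is a sum of independent indicators with mean at most $W^{-\delta/8}M$. By Chernoff's inequality, it reaches $\delta M$ with probability at most
$$(eW^{-\delta/8}/\delta)^{\delta M}\le e^{-c_1mD},$$
where $c_1=c_1(\varepsilon)>0$. If $c_0$ is small enough, a union bound shows that, with probability $1-o(1)$,
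$$\text{for all }F,i,i'\text{, fewer than }\delta M\text{ check rods are exceptional.}\tag{10}$$

Next, let $\omega(t,j)$ be the sum of $1/\mu(z)$ over all check rods of type $j$ whose site $z$ is heavy and lies on $t$. Without the restriction to heavy sites, its expectation would be
$$\sum_{l\le J'}\ \sum_{z\in t\cap S(R_{j,l})}\frac{\mu(z)}{JQ}\cdot\frac1{\mu(z)}=\frac{J'}J.$$
By (3), the restriction lowers these expectations by at most $W^{-1/2}M$ in total.

The contributions to $\omega(t,j)$ from check rods of different lines are independent and lie in $[0,J'W^{-9}]$. So its variance is at most $W^{-8}$. By Markov's inequality, with probability $1-o(1)$,
$$\sum_{t,j}|\omega(t,j)-J'/J|\le\delta M/2.\tag{11}$$
By Fubini's theorem, we can fix the check rods so that (11) holds and (10) holds for a fraction at least $1-\varepsilon$ of the functions $f$.

*Step 5. The linear output.* Let $f$ satisfy (10), and suppose that $\|f-F\|_1<(1-\varepsilon)m$. Then $\|F\|_1\le2m$ on $X$.

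Put $\psi(y):=\Lambda(y-1)-\Lambda(y+1)$. We have $|a-y|\ge1-a\psi(y)$ for $a=\pm1$ and all real $y$. Hence the mean of $f\,\psi(F)$ over $X_1$ is at least $\varepsilon/2$.

If $\chi_y$ is the indicator of $[y-\frac12,y+\frac12]$, then $\Lambda(y-y')=\langle\chi_y,\chi_{y'}\rangle$ in $L_2(\mathbb R)$. Write $f_i,F_i$ for the values on a main rod. The Cauchy–Schwarz inequality gives
$$\Big(\sum_if_i\psi(F_i)\Big)^2=\Big\langle\sum_if_i\chi_{F_i},\,\chi_1-\chi_{-1}\Big\rangle^2\le2\sum_{i,i'}f_if_{i'}\Lambda(F_i-F_{i'}).$$
So the mean of $f_if_{i'}\Lambda(F_i-F_{i'})$ over main rods and pairs $(i,i')$ is at least $\varepsilon^2/8$. The diagonal contributes $1/L\le\varepsilon^2/16$. Therefore, for some $i\ne i'$, the mean of $\zeta_{t,j}\Lambda(\gamma_{t,j})$ is at least $\varepsilon^2/16=6\delta$.

At most $2n+2m/W$ main rods are not good. For small $c_0$, the mean score is thus at least $5\delta$, and the mean rounded score is at least $4\delta$. Since $|\sigma'_{t,j}|\le2$, (11) gives
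$$\sum_{t,j}\omega(t,j)\,\sigma'_{t,j}\ge3\delta M.$$

The left side equals the sum, over check rods at heavy sites, of the averages $\mu(z)^{-1}\sum_{t\ni z}\sigma'_{t,j}$. Each average is at most one, so at least $2\delta M$ of them are at least $\delta$. Because $\|F\|_1\le2m$, at most $2m/W\le\delta M$ check rods have $|F_i-F_{i'}|>W$. Hence at least $\delta M$ check rods are exceptional, contradicting (10). □

Taking copies of this domain gives the main result.

**Theorem 6.2.** *For every $\varepsilon\in(0,1)$ there are $c,C,m_0>0$ such that, for all $d\ge2$ and $m\ge m_0d$, some $X\subset\mathbb R^d$ with $|X|=m$ has the following properties.*

*(i) For $n\ge Cm/(d\ln(m/d))$, one has $\operatorname{sgn}\operatorname{span}_nP_d(X)=\mathcal B(X)$.*

*(ii) For $n\le cm/d$ and $p\in\{1,2\}$,*
$$\Pr\big(\|f-\operatorname{span}_nP_d(X)\|_p\ge(1-\varepsilon)\,m^{1/p}\big)\ge1-e^{-\varepsilon^2m/50}.$$

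**Proof.** Apply Theorem 6.1 with $\varepsilon':=\varepsilon/5$. Let first $d=2$. Take the largest power of two $D$ with $e^{C_0D}\le\sqrt m$, and let $m_1$ be the size of the corresponding domain.

Place $b:=\lfloor m/m_1\rfloor$ small homothetic copies of it near $b$ points. Choose these points so that no three are collinear and no two lie on a line parallel to one of the finitely many strips used. If the copies are small enough, every line meets the convex hulls of at most two, and the strips of each copy miss the others. Add fewer than $\sqrt m$ points outside all these strips to reach size $m$, and give each added point its own thin strip. The resulting set is $O(m/\ln m)$-striped.

Let $n\le\varepsilon'c_0bm_1/4$. On all but $\varepsilon'b$ copies, at most $c_0m_1/2$ units of a given network are nonconstant, and the constant ones can be merged into one. The expected number of copies on which $f$ violates the bound of Theorem 6.1 is at most $\varepsilon'b$. Hence, for large $m$,
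$$\mathbb E\|f-\operatorname{span}_nP_2(X)\|_1\ge(1-2\varepsilon')b\,(1-\varepsilon')m_1\ge(1-4\varepsilon')m.\tag{12}$$

For general $d$, take $\lfloor(d+1)/3\rfloor\ge d/4$ planes spanned by disjoint triples from an affinely independent set. Put a planar domain in each, with sizes summing to $m$ and differing by at most one. Arbitrary affine functions on these planes extend to one affine function on $\mathbb R^d$. The networks (1), with a common $\nu$, have the same output weights. They therefore combine into a single network with $6\nu+1$ units, which proves (i).

Conversely, a network with $n$ units restricts to such a network on each plane. Adding the bounds (12) shows that the expected $\ell_1$-distance is at least $(1-4\varepsilon')m$ for $n\le cm/d$. This distance changes by at most $2$ when one value of $f$ changes, so McDiarmid's inequality gives (ii) for $p=1$. The case $p=2$ follows from $\|g\|_2\ge\|g\|_1/\sqrt m$. □

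To compare the two outputs, fix $\varepsilon\in(0,1)$. Let $n_{\rm lin}(X)$ be the least $n$ for which at least half of the functions in $\mathcal B(X)$ have $\ell_1$-distance less than $(1-\varepsilon)|X|$ from $\operatorname{span}_nP_d(X)$. Define $n_{\rm sgn}(X)$ in the same way using $\operatorname{sgn}\operatorname{span}_nP_d(X)$.

**Corollary 6.3.** *For fixed $d\ge2$ and $\varepsilon\in(0,1)$, as $m\to\infty$,*
$$\max_{X\subset\mathbb R^d,\ |X|=m}\ \frac{n_{\rm lin}(X)}{n_{\rm sgn}(X)}=\Theta(\ln m).$$

**Proof.** Theorem 6.2 gives the lower bound. For every $X$, we have $n_{\rm lin}(X)\le m$ by Kůrková and Sanguineti (2017, Theorem 4.1). Counting hidden units and then output half-spaces gives $|\operatorname{sgn}\operatorname{span}_nP_d(X)|\le(m+1)^{(d+3)n}$. By Hoeffding's inequality, each of these functions is within $(1-\varepsilon)m$ of a fraction at most $e^{-\varepsilon^2m/2}$ of $\mathcal B(X)$. So $n_{\rm sgn}(X)=\Omega(m/\ln m)$. □

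The assumption $d\ge2$ is necessary. On a line, a network with $n$ units changes sign at most $n$ times, so $\operatorname{sgn}\operatorname{span}_nP_1(X)\subseteq\operatorname{span}_{n+1}P_1(X)$.

## 7. Discussion

The role of the output unit has been studied mainly for particular functions on the Boolean cube. Goldmann, Håstad, and Razborov (1992) separated circuits with small and large output weights. Williams (2018) proved lower bounds for sparse linear combinations of threshold functions. For shallow networks on continuous domains, Siegel and Xu (2024) obtained sharp approximation exponents under bounds on the output weights. Theorem 6.2 concerns almost all functions and allows arbitrary real weights, but it requires a specially constructed domain.

Several ideas in the proof come from elsewhere. The parabolas of Proposition 4.3 adapt the quadratic-residue construction of small Kakeya sets, which Green and Ruzsa (2019) used over many rational primes. Class field towers supply many prime ideals of bounded norm, and this keeps $\ln m$ proportional to $\ln W$. Towers were used in this way for codes by Lenstra (1986) and Guruswami (2003), and for planar configurations in OpenAI's disproof of the unit distance conjecture (see Alon et al., 2026).

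The covering argument in Proposition 4.2 is of the type used for Euclidean minima (Bayer-Fluckiger, 2006). Describing averages by a small sample and replacing factors one at a time follows the transference method of Conlon and Gowers (2016). The last step of Theorem 5.2 is the classical Fourier approach to concentration functions (see Halász, 1977).

Our constants are poor, and the domains contain points at very different scales. Corollary 6.3 determines the largest gap only in fixed dimension. We do not know whether an unbounded gap can occur on planar domains whose diameter is $O(\sqrt m)$ times their minimum distance.

## 8. Conclusions

For each fixed error level, we constructed planar domains on which both general bounds of Kůrková and Sanguineti (2017) are attained up to constants. With a threshold output, $O(m/\ln m)$ perceptrons compute every binary-valued function. With a linear output, almost every such function needs $\Omega(m)$ perceptrons. In each fixed dimension $d\ge2$, passing to signs can therefore lose a factor of order $\ln m$, and no more.

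A threshold output can also be viewed as a second hidden layer with one unit. On these domains, adding that single unit reduces the number of perceptrons needed by a linear-output network by a logarithmic factor.

## References

Alon, N., Bloom, T. F., Gowers, W. T., et al. (2026). Remarks on the disproof of the unit distance conjecture. arXiv preprint.

Anthony, M., & Bartlett, P. L. (1999). *Neural network learning: Theoretical foundations*. Cambridge University Press.

Baldi, P., & Vershynin, R. (2019). The capacity of feedforward neural networks. *Neural Networks*, *116*, 288–311.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, *296*, 625–635.

Bayer-Fluckiger, E. (2006). Upper bounds for Euclidean minima of algebraic number fields. *Journal of Number Theory*, *121*, 305–323.

Conlon, D., & Gowers, W. T. (2016). Combinatorial theorems in sparse random sets. *Annals of Mathematics*, *184*, 367–454.

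Goldmann, M., Håstad, J., & Razborov, A. (1992). Majority gates vs. general weighted threshold gates. *Computational Complexity*, *2*, 277–300.

Green, B., & Ruzsa, I. Z. (2019). On the arithmetic Kakeya conjecture of Katz and Tao. *Periodica Mathematica Hungarica*, *78*, 135–151.

Guruswami, V. (2003). Constructions of codes from number fields. *IEEE Transactions on Information Theory*, *49*, 594–603.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, *8*, 197–211.

Kůrková, V., & Sanguineti, M. (2017). Probabilistic lower bounds for approximation by shallow perceptron networks. *Neural Networks*, *91*, 34–41.

Lenstra, H. W., Jr. (1986). Codes from algebraic number fields. In *Mathematics and computer science II* (pp. 95–104). North-Holland.

Maass, W. (1994). Neural nets with superlinear VC-dimension. *Neural Computation*, *6*, 877–884.

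Maiorov, V. E., & Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics*, *13*, 79–103.

McDiarmid, C. (1998). Concentration. In *Probabilistic methods for algorithmic discrete mathematics* (pp. 195–248). Springer.

Sakurai, A. (1993). Tighter bounds of the VC-dimension of three-layer networks. In *Proceedings of the World Congress on Neural Networks, Vol. 3* (pp. 540–543).

Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, *24*, 481–537.

Tsfasman, M. A., & Vlăduţ, S. G. (2002). Infinite global fields and the generalized Brauer–Siegel theorem. *Moscow Mathematical Journal*, *2*, 329–402.

Williams, R. R. (2018). Limits on representing Boolean functions by linear combinations of simple functions: Thresholds, ReLUs, and low-degree polynomials. In *33rd Computational Complexity Conference* (Article 6).
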